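\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\stream}{\textsc{StreamBP}\xspace}
\newcommand{\sweep}{\textsc{SweepBP}\xspace}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ttau}{\tilde\tau}
\newcommand{\htau}{\hat\tau}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\Rg}{R_{\mathrm{glob}}}
\newcommand{\Rs}{R_{\mathrm{side}}}

\title{Sharp Locality Thresholds for Streaming Community Detection}
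\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a network grows one vertex at a time, a local streaming algorithm revises its community estimates only within distance $R$ of each newcomer. Wu et al.\ (2021) proved that, in the two-community sparse block model, streaming belief propagation with radius $R$ is as accurate as $R$ iterations of offline belief propagation. We show that for slowly growing $R$ it is as accurate as $d^{(1-o(1))R}$ iterations, where $d$ is the average degree. This holds uniformly in the side information, and the base $d$ is optimal. We also find the radius needed by the best local streaming algorithm. For any number of communities, signal-to-noise ratio $\mu>1$, and side information of strength $\eps\to0$, there is a sharp threshold at
\[
R_*=\min\left\{\frac{\log\log(1/\eps)}{\log\max\{d,\mu^2\}},\ \frac{\log\log n}{2\log d}\right\}.
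\]
Below it, no algorithm beats guessing. Above it, recovery is possible, and for two communities it is as accurate as the best offline estimator, even with no side information.
\end{abstract}

\section{Introduction}

A growing network cannot be reclustered from scratch after every arrival. A natural compromise is to update only the vertices within distance $R$ of the new one. This paper asks how large $R$ has to be.

Wu et al.\ \cite{W21} studied this constraint in the sparse stochastic block model with a uniformly random arrival order, keeping $R$ fixed as the number $n$ of vertices grows. They showed that without side information no such algorithm beats guessing. Their main theorem \cite[Theorem 3]{W21} concerns two communities with noisy vertex labels. It states that a streaming version of belief propagation (BP), called \stream, is at least as accurate with radius $R$ as offline BP after $R$ iterations.

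Later progress has concerned the offline benchmark. Mossel and Xu \cite{MX16} had proved that offline BP with side information is optimal in certain regimes. Yu and Polyanskiy \cite{YP24} removed all restrictions for two communities, and Gu and Polyanskiy \cite{GP23} covered a wide range of parameters for more communities. Earlier, Kanade, Mossel and Schramm \cite{KMS16} had observed that above the Kesten--Stigum threshold any positive fraction of revealed labels suffices for local recovery. These results hold the side information fixed as $n\to\infty$. If its strength is $\eps$, the comparison of \cite{W21} gives nothing until $R$ is of order $\log(1/\eps)$, because a ball with $o(1/\eps)$ vertices contains no informative label. To our knowledge, no better guarantee for \stream was known, nor any lower bound for streaming algorithms of growing radius.

Write $d$ for the average degree and $\mu$ for the signal-to-noise ratio, so that $\mu=1$ is the Kesten--Stigum threshold. Our contributions are as follows.

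\medskip\noindent\emph{An exponential gain over offline BP.}
For two communities, \stream with radius $R\to\infty$ matches $d^{(1-\eta)R}$ offline iterations, for every $\eta>0$ and every amount of side information. This fails for $d^{(1+\eta)R}$ iterations (Theorem \ref{thm:exp}). For any number of communities, \stream starts to work at radius $\log_d\log(1/\eps)$ (Theorem \ref{thm:stream}). Both results cover radii up to $(1-\eta)\log_d\log n$.

\medskip\noindent\emph{An optimal schedule.}
Adding an inward pass to \stream gives an algorithm, \sweep, that is asymptotically as accurate as \emph{every} local streaming algorithm of the same radius (Theorem \ref{thm:sweep}). This holds for each fixed $R$ as well as for slowly growing $R$. When $\mu^2>d$, it needs a smaller radius than \stream by a constant factor.

\medskip\noindent\emph{The sharp locality threshold.}
We determine, with its leading constant, the radius at which local streaming algorithms begin to succeed (Theorem \ref{thm:main}). Without side information, the impossibility result of \cite{W21} extends up to $\log\log n/(2\log d)$ and no further (Theorem \ref{thm:noside}). At this radius an arrival touches only about $\sqrt{\log n}$ vertices.

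\medskip
Several ingredients come from earlier work. Bounding the probability of a time-ordered chain by $1/m!$ is the idea behind \cite{NO08} and \cite[Theorem 1]{W21}; we need a weighted count with the correct exponential rate. Our second moment estimate follows \cite{EKPS00}, and the passage from weak to optimal recovery follows \cite{MNS16}. Approximate subadditivity of $\chi^2$-information appears in \cite{GP23}, and a related estimate in \cite{JM04}. Guessing the labels of a small sample \cite{AKK99} and validating on held-out data \cite{HS17} are also known devices.

\section{Streaming stochastic block model}

We use the symmetric model of \cite{W21}. Fix $k\ge2$ and distinct $a,b>0$. The labels $\tau(v)$, $v\in[n]$, are independent and uniform on $[k]$. Given the labels, each pair $u,v$ is an edge independently with probability $W_0(\tau(u),\tau(v))/n$, where $W_0$ has entries $a$ on the diagonal and $b$ off it. The vertices arrive in a uniformly random order $v(1),\dots,v(n)$, and $G(t)$ is the graph induced by the first $t$ of them.

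\emph{Side information of strength} $\eps\in[0,1]$ is generated independently at each vertex: $\ttau(v)$ is a copy of $\tau(v)$ with probability $\eps$, and is uniform on $[k]$ otherwise. The error rate used in \cite{W21} is $\alpha=(1-\eps)(k-1)/k$. Both $\eps$ and the radius $R\ge1$ may depend on $n$. We set
\[
d=\frac{a+(k-1)b}{k},\qquad \lambda=\frac{a-b}{kd},\qquad \mu=d\lambda^2,\qquad \kappa=\max\{d,\mu^2\},
\]
and assume $d>1$ throughout. (The quantity called $\lambda$ in \cite{W21} is our $k\mu$.)

\subsection{Definitions and notations}

The accuracy of an algorithm $\cA$ with final outputs $\cA(v)$ is
\[
Q_n(\cA)=\E\Big[\max_{\pi}\frac1n\sum_{v}\ind\{\cA(v)=\pi(\tau(v))\}\Big],
\]
where $\pi$ ranges over permutations of $[k]$. Its supremum over all algorithms is $Q_n^*$.

Let $T$ be a Galton--Watson tree with Poisson$(d)$ offspring and root $o$. The root has a uniform label, and a child of a vertex labeled $s$ is labeled $s'$ with probability $W_0(s,s')/(kd)$. Let $q_h(\omega)$ be the best probability of guessing $\tau(o)$ from $T$ and side information of strength $\omega$ on level $h$. Put
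\[
q^+=\lim_{h\to\infty}q_h(1),\qquad q^-=\inf_{\omega>0}\liminf_{h\to\infty}q_h(\omega).
\]
We use three known facts.
\begin{itemize}
\item[(F1)] For $k=2$, the distributional BP recursion on $T$, with or without side information, has the same limit from every non-trivial symmetric initialization \cite[Theorem 1]{YP24}. Hence $q^-=q^+$. Also, for fixed $\eps>0$, adding the true labels on level $h$ to the side information on levels $0,\dots,h$ changes the best accuracy by $o(1)$ as $h\to\infty$.
\item[(F2)] There is an absolute constant $C$ such that $q^-=q^+$ whenever $\mu>1+C\max\{\lambda,1/k\}\log k$ \cite[Theorem 1]{GP23}.
\item[(F3)] For $k=2$ and $\mu\le1$ we have $q^+=1/2$; see \cite{EKPS00,MNS15}.
\end{itemize}
In all statements $\eta\in(0,1)$ is an arbitrary constant. The letter $c$ denotes positive constants that do not depend on $n$, $R$ or $\eps$. We omit the rounding of quantities such as $\theta n$.

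\section{Local streaming algorithms}

The \emph{arrival ball} $B_t$ is the ball of radius $R$ around $v(t)$ in $G(t)$. Start from $\cV_v^0=\{v\}$. Set $\cV_v^t=\bigcup_{u\in B_t}\cV_u^{t-1}$ if $v\in B_t$, and $\cV_v^t=\cV_v^{t-1}$ otherwise.

\begin{definition}[\cite{W21}]
An algorithm is \emph{$R$-local streaming} if its estimate for $v$ at time $t$ depends only on the subgraph induced by $\cV_v^t$. Each vertex of this subgraph carries its name, arrival rank, side information and a private random number. We write $Q_{n,R}$ for the supremum of $Q_n$ over this class.
\end{definition}

Consider a protocol that keeps a state at each vertex and, at time $t$, rewrites the states in $B_t$ as a function of $B_t$ and the states in it. Such a protocol is $R$-local streaming. Indeed, by induction on $t$, running it on the subgraph induced by any superset of $\cV_v^t$ gives $v$ the same state at time $t$. In particular $Q_{n,R}$ is nondecreasing in $R$.

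Define
\[
\Rs=\frac{\log\log(1/\eps)}{\log\kappa},\qquad \Rg=\frac{\log\log n}{2\log d},\qquad R_*=\min\{\Rs,\Rg\},
\]
with $\Rs=\infty$ when $\eps=0$.

\begin{theorem}\label{thm:main}
Let $k\ge2$, $\mu>1$ and $\eps\to0$, where $\eps=0$ is allowed.
\begin{enumerate}
\item[(a)] If $R\le(1-\eta)R_*$, then $Q_{n,R}\to1/k$.
\item[(b)] If $R\ge(1+\eta)R_*$, then
\[
\frac1k<q^-\le\liminf_{n\to\infty}Q_{n,R}\le\limsup_{n\to\infty}Q_n^*\le q^+.
\]
In particular $Q_n^*-Q_{n,R}\to0$ if $k=2$ or if the condition in (F2) holds.
\end{enumerate}
\end{theorem}

The role of $\Rg$ does not depend on the Kesten--Stigum condition. Beyond this radius, local streaming algorithms compete with any offline estimator that sees all but a small fraction of the stream. Let $Q_n^*(\theta)$ be the optimal offline accuracy for the graph $G(\theta n)$ without side information.

\begin{theorem}\label{thm:noside}
Let $k\ge2$ and $\eps=0$, with no condition on $\mu$.
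\begin{enumerate}
\item[(a)] If $R\le(1-\eta)\Rg$, then $Q_{n,R}\to1/k$.
\item[(b)] If $R\ge(1+\eta)\Rg$, then for every fixed $\theta\in(0,1)$,
\[
Q_{n,R}-\frac1k\ \ge\ \theta\Big(Q_n^*(\theta)-\frac1k\Big)-o(1).
\]
If in addition $\mu>1$, then $\liminf_n Q_{n,R}\ge q^-$.
\end{enumerate}
\end{theorem}

\begin{remark}
The algorithm behind Theorem \ref{thm:noside}(b) stores most of the graph at single vertices and takes exponential time, as the definition permits. We do not know whether small states suffice at this radius. When $\Rs\le(1-\eta)\Rg$, the threshold in Theorem \ref{thm:main} is attained by the message passing algorithm of the next section.
\end{remark}

\section{Streaming belief propagation}

Each directed edge carries a probability vector $m_{u\to v}$ on $[k]$, stored at $v$ and initially uniform. Let $\phi_u(s)=\eps\ind\{s=\ttau(u)\}+(1-\eps)/k$. To \emph{refresh} $u\to v$ is to set
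\begin{equation}\label{eq:bp}
m_{u\to v}(s)\ \propto\ \phi_u(s)\prod_{w\in\partial u\setminus\{v\}}\big(b+(a-b)\,m_{w\to u}(s)\big),
\end{equation}
where $\partial u$ is the current set of neighbors of $u$. The final estimate at $u$ maximizes the same expression with the product over all of $\partial u$.

\begin{algorithm}[h]
\caption{\sweep with radius $R$}
\begin{algorithmic}[1]
\For{$t=1,\dots,n$}
\State Build a breadth-first tree of $B_t$ rooted at $v(t)$, with parent map $p$.
\State For $r=R,\dots,1$: refresh $x\to p(x)$ for all $x$ at distance $r$ from $v(t)$. \Comment{inward pass}
\State For $r=1,\dots,R$: refresh $p(x)\to x$ for all $x$ at distance $r$ from $v(t)$. \Comment{outward pass}
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm \stream of \cite{W21}, denoted $\cA_R$, is obtained by keeping only $r=1$ in the inward pass. Thus \sweep, denoted $\cA_R^{\rm sw}$, makes at most twice as many refreshes. A two-pass update on a breadth-first tree is known in parallel inference as a splash \cite{GLG09}. Offline BP with $L$ parallel iterations is denoted $\cA_L^{\rm off}$. The comparison in \cite[Theorem 3]{W21} has $L=R$. The next theorem allows $L$ to be exponentially larger.

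\begin{theorem}\label{thm:exp}
Let $k=2$, $R\to\infty$ and $R\le(1-\eta)\log_d\log n$. For every sequence $\eps\in[0,1]$ and every $L\le d^{(1-\eta)R}$,
\[
\liminf_{n\to\infty}\big(Q_n(\cA_R)-Q_n(\cA_L^{\rm off})\big)\ge0.
\]
If $\mu>1$ and $L=\lceil d^{(1+\eta)R}\rceil$, there is a sequence $\eps$ for which the difference tends to $1/2-q^+<0$.
\end{theorem}

The point is the uniformity in $\eps$: for fixed $\eps>0$, both algorithms become optimal by \cite{W21} and (F1). The proof rests on a threshold that holds for every $k$.

\begin{theorem}\label{thm:stream}
Let $k\ge2$, $\mu>1$, $\eps\to0$ and $R\le(1-\eta)\log_d\log n$.
\begin{enumerate}
\item[(a)] If $R\le(1-\eta)\log_d\log(1/\eps)$, then $Q_n(\cA_R)\to1/k$.
\item[(b)] If $R\ge(1+\eta)\log_d\log(1/\eps)$, then $\liminf_nQ_n(\cA_R)\ge q^-$.
\end{enumerate}
\end{theorem}

So the threshold of \stream equals $\Rs$ exactly when $\mu^2\le d$. The inward pass closes the gap at every radius.

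\begin{theorem}\label{thm:sweep}
For every $k\ge2$, every sequence $\eps\in[0,1]$ and every $1\le R\le(1-\eta)\Rg$,
\[
\lim_{n\to\infty}\big(Q_{n,R}-Q_n(\cA_R^{\rm sw})\big)=0.
\]
\end{theorem}

Informally, the constants arise as follows. A given path of length $j\le2R$ lies in about $d^{R-j/2}$ arrival balls. Crossing $j$ levels multiplies the number of sources by $d^j$, and a weak signal by $\mu^j$. Over the whole stream, the number of accessible vertices therefore grows to about $\exp(d^{2R})$, which reaches $n$ at $\Rg$. The signal grows by about $\exp(\max_jd^{R-j/2}\mu^j)=\exp(\kappa^R)$, which reaches $1/\eps$ at $\Rs$. The proofs are in the appendices.

\begin{appendices}

\section{Definitions and technical lemmas}

Give each vertex $x$ of $T$ side information of strength $\eps$ and an independent arrival time $U_x$, uniform on $[0,1]$. Write $|x|$ for the depth of $x$, $T_x$ for its subtree, and $T_{\le h}$ for levels $0,\dots,h$. For a finite set $S$ determined by $(T,U)$, let
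\[
\acc(S)=\E\max_s\P\big(\tau(o)=s\mid T,U,\ttau(S)\big).
\]
The side information on $S$ is pure noise except with probability at most $\eps\E|S|$. Hence
\begin{equation}\label{eq:crude}
\acc(S)\le1/k+\eps\,\E|S|.
\end{equation}

In the graph, the posterior of the labels is proportional to
\begin{equation}\label{eq:post}
\Phi(\tau)\prod_{\{u,v\}\in E}\psi(\tau(u),\tau(v))\prod_v\phi_v(\tau(v)),
\end{equation}
where $\psi=W_0/(1-W_0/n)$ entrywise and $\Phi(\tau)=\prod_{u<v}(1-W_0(\tau(u),\tau(v))/n)$. The factor $\Phi$ depends only on the community sizes. When these differ by $o(n)$, altering boundedly many labels multiplies $\Phi$ by $1+o(1)$.

The first two lemmas are standard (compare \cite{MNS15,MX16}). We include the versions we need. Let $D=\lfloor\log n/(50\log d)\rfloor$.

\begin{lemma}\label{lem:couple}
The balls of radius $2D$ around two independent uniform vertices of $G(n)$ can be coupled to agree, with probability $1-o(1)$, with two independent copies of $T_{\le2D}$. The coupling preserves labels and side information. The vertex $x$ has rank $\lceil nU_x\rceil$, and its name and private random number are independent uniform marks.
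\end{lemma}
\begin{proof}
Condition on community sizes within $n^{2/3}$ of $n/k$, and explore breadth first. By Markov's inequality, the two trees have at most $n^{1/10}$ vertices with high probability. Until that size, the numbers of new neighbors of each label are within $O(n^{-1/3})$ in total variation of the required independent Poisson variables. The probability of any further edge among explored vertices is $O(n^{-4/5})$. Ranks and names are uniform samples without replacement, which differ from independent samples with probability $O(n^{-4/5})$. The total error is $o(1)$.
\end{proof}

\begin{lemma}\label{lem:upper}
For fixed $h$, $Q_n^*$ is at most $o(1)$ plus the best accuracy for $\tau(o)$ given $T$, the side information on $T_{\le h}$ and the true labels on level $h$. In particular, $\limsup Q_n^*\le q^+$ if $\eps\to0$.
\end{lemma}
\begin{proof}
Reveal the labels of $\sqrt n$ random vertices. By Chebyshev's inequality, any estimator can use them to permute its output so as to attain the maximum over $\pi$ up to $o_P(1)$. With high probability the sample misses the $h$-ball of a uniform vertex $v$. So $Q_n^*$ is at most $o(1)$ plus the best accuracy for $\tau(v)$ given the graph, $\ttau$, and all labels at distance at least $h$ from $v$. By \eqref{eq:post} and Lemma \ref{lem:couple}, this posterior is asymptotically the one on the tree.
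\end{proof}

Let $s$ be uniform on $[k]$ and let $Y$ be an observation. Write $\langle\cdot\rangle$ for the average over $s$. Put $u(s)=k\P(s\mid Y)-1$ and $\chi(Y)=\E\langle u^2\rangle$, and let $I(Y)$ be the mutual information between $s$ and $Y$.

\begin{lemma}\label{lem:chi}
We have $I(Y)\le\chi(Y)\le kI(Y)$, and $s$ cannot be guessed from $Y$ with probability above $1/k+\sqrt{\chi(Y)}$. If $Y_1,\dots,Y_m$ are independent given $s$, then for a constant $c=c(k)$,
\[
\chi(Y_1,\dots,Y_m)\le\sum_i\chi(Y_i)+c\sum_{i<j}\chi(Y_i)\chi(Y_j).
\]
\end{lemma}
\begin{proof}
Relative entropy is at most $\chi^2$-divergence. The bound $\chi\le kI$ follows from Pinsker's inequality and $\|x\|_2^2\le\|x\|_1^2/2$ for vectors with zero sum. The guessing bound follows from Cauchy--Schwarz.

Take two observations $Y,Y'$ with vectors $u,u'$, and put $g=\langle uu'\rangle$ and $H=\langle(1+u)^2(1+u')^2\rangle$. The law of $(Y,Y')$ has density $1+g$ with respect to the product of its marginals. With expectations under that product,
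\[
1+\chi(Y,Y')=\E\frac H{1+g}=\E[H(1-g)]+\E\frac{Hg^2}{1+g}.
\]
Since $H\le k^2(1+g)$ and $g^2\le\langle u^2\rangle\langle u'^2\rangle$, the last term is at most $k^2\chi(Y)\chi(Y')$. Expand the polynomial $H(1-g)$. The monomials that do not involve both $u$ and $u'$ add up to $1+\langle u^2\rangle+\langle u'^2\rangle$. Those linear in $u$ or in $u'$ have mean zero. The others have degree at least two in each, so they are bounded by $c\langle u^2\rangle\langle u'^2\rangle$. This proves the case $m=2$. In general, add one observation at a time, and use $\chi(Y_1,\dots,Y_{j-1})\le k\sum_{i<j}\chi(Y_i)$ in the product term. This last bound holds because $I$ is subadditive for conditionally independent observations.
\end{proof}

\begin{lemma}\label{lem:census}
Let $T'\subseteq T$ be a subtree rooted at $o$ and determined by $(T,U)$. Suppose it is a branching process with Poisson offspring whose mean may depend on the level. Let $M_g$ be the expected size of its level $g$, and put $w_g=M_g\lambda^{2g}$. If $S$ is a subset of level $\ell$ of $T'$, determined by $(T,U)$, with $\E|S|\ge\gamma M_\ell$, then
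\[
\acc(S)\ge\frac1k+\Big(1-\frac1k\Big)\gamma^2\Big(\frac1{\eps^2w_\ell}+\sum_{g<\ell}\frac1{w_g}\Big)^{-1}.
\]
\end{lemma}
\begin{proof}
Let $e(s)\in\mathbb R^k$ be the indicator vector of $s$ minus the uniform vector. Put $\bar k=1-1/k$ and $Y=\sum_{x\in S}e(\ttau(x))$. Then $\E[Y\cdot e(\tau(o))]=\bar k\eps\lambda^\ell\E|S|$. Two distinct vertices of $S$ whose last common ancestor is on level $g$ contribute $\bar k\eps^2\lambda^{2(\ell-g)}\ge0$ to $\E\|Y\|^2$. Level $\ell$ of $T'$ contains $M_\ell^2/M_g$ such ordered pairs in expectation. Therefore
\[
\E\|Y\|^2\le\bar k\Big(M_\ell+\eps^2M_\ell^2\lambda^{2\ell}\sum_{g<\ell}w_g^{-1}\Big).
\]
Let $\nu$ be the posterior of $\tau(o)$, and let $\bar\nu$ be $\nu$ minus the uniform vector. Then $\E[Y\cdot e(\tau(o))]=\E[Y\cdot\bar\nu]$ and $\max_s\nu(s)\ge\|\nu\|^2=1/k+\|\bar\nu\|^2$. Apply Cauchy--Schwarz to $\E[Y\cdot\bar\nu]$.
\end{proof}

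Taking $S$ to be all of level $\ell$ and letting $\ell\to\infty$ shows that $q^->1/k$ when $\mu>1$.

\begin{lemma}\label{lem:boost}
Suppose a rule $S=S(T,U)$ has $\acc(S)\ge1/k+\omega$. Let $S_v$ be the result of applying it to $T_v$. Then $\acc(\bigcup_{|v|=h}S_v)\ge q_h(\omega)$ for every $h$.
\end{lemma}
\begin{proof}
At each $v$ on level $h$, compute the Bayes estimate of $\tau(v)$ from $T_v$, its times and $\ttau(S_v)$, breaking ties uniformly. Given $T_{\le h}$ and its labels, these estimates are independent. By the symmetry of the labels, each is distributed as side information of a common strength, which is at least $\omega$.
\end{proof}

\section{Analysis of local streaming algorithms}

\subsection{Information flows}

On $T$, the arrival ball of $w$ is its $R$-ball in the forest induced by the vertices of time at most $U_w$. Both schedules then prescribe finitely many refreshes of each edge.

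\begin{definition}
A directed path is \emph{transmitted} if its edges are refreshed in the order of the path, not necessarily consecutively. Let $\cC$ be the set of vertices whose path to $o$ is transmitted, including $o$. Let $\cC^+$ consist of $T_{\le R}$ and the vertices whose path to their ancestor on level $R$ is transmitted.
\end{definition}

Both sets are closed under taking ancestors, and $\cC\subseteq\cC^+$. We add the subscript st or sw when the schedule matters.

Within one arrival, both schedules refresh the edges of any directed path in path order. Hence $u_\ell\to\dots\to u_0$ is transmitted if and only if there are times $t_\ell\le\dots\le t_1$ such that the arrival at time $t_i$ refreshes $u_i\to u_{i-1}$. In particular $\cC_{\rm st}\subseteq\cC_{\rm sw}$. Also
\begin{equation}\label{eq:ball}
T_{\le R}\subseteq\cC_{\rm st}.
\end{equation}
To see this, take $\ell\le R$ and let $u_j$ be the last vertex of the path to arrive. By induction on the length, the part from $u_\ell$ to $u_{j+1}$ was transmitted earlier. The arrival of $u_j$ refreshes all remaining edges.

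Let $N_x$ be the number of vertices of $T_x$ within distance $R+1$ of $x$.

\begin{lemma}\label{lem:count}
There is $c=c(d)$ such that for $0<z\le2$,
\[
\E\sum_{x\in\cC^+}z^{|x|}N_x^2\le e^{c(R+\Lambda(z))},\qquad
\Lambda_{\rm st}(z)=d^R\sum_{j=1}^{R+1}z^j,\qquad
\Lambda_{\rm sw}(z)=d^R\sum_{j=1}^{2R}(z\sqrt d)^j.
\]
\end{lemma}
\begin{proof}
We first show that $Z=\sup_g d^{-g}|T_{\le g}|$ has an exponential moment. Let $Y_g$ be the size of level $g$ divided by $d^g$, and let $f_g(t)=\log\E e^{tY_g}$. Then $f_{g+1}(t)=d(e^{f_g(t/d)}-1)$. Using $e^x-1\le x+x^2$ on $[0,1]$, induction gives $f_g(t)\le t+4t^2/(d-1)$ for $0\le t\le\min\{1/2,(d-1)/4\}$. Doob's $L^2$ inequality for the submartingale $e^{tY_g/2}$ bounds $\E\exp(t\sup_gY_g)$. Since $Z\le\frac d{d-1}\sup_gY_g$, we can fix $t>0$ with $\E e^{2tZ}<\infty$.

By the many-to-one formula for Poisson trees, the expectation in the lemma equals
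\[
\sum_{\ell\ge0}(dz)^\ell\,\E\big[N_{u_\ell}^2\ind\{u_\ell\in\cC^+\}\big],
\]
where the tree now consists of a spine $o=u_0,\dots,u_\ell$ with an independent copy of $T$ rooted at each $u_i$. Let $Z_i$ be the value of $Z$ for the $i$th copy. Then $N_{u_\ell}\le d^{R+1}Z_\ell$, so the terms with $\ell\le R$ sum to at most $e^{cR}$.

Suppose $\ell>R$ and $u_\ell\in\cC^+$. Group the spine edges below level $R$ by the arrival that transmits them. This gives $R=p_0<\dots<p_m=\ell$ and distinct vertices $w_1,\dots,w_m$, with decreasing times, such that $w_h$ refreshes all edges from $u_{p_h}$ to $u_{p_{h-1}}$. For given vertices, this order of times has probability $1/m!$.

We count the possible vertices $w$ for a block from $u_{p+j}$ to $u_p$. Put $X(y)=\sum_iZ_id^{-|i-y|}$.
\begin{itemize}
\item For \sweep, $w$ is within distance $R$ of both ends, so $j\le2R$. If $w$ lies in the $i$th copy, its height there is at most $R-j/2-|i-y|$, where $y=p+j/2$. There are at most $A_jX(y)$ choices, with $A_j=d^{R-j/2}$.
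\item For \stream, $w$ lies in the subtree of $u_y$, where $y=p+j-1$, and is within distance $R$ of $u_p$. So $j\le R+1$, and there are at most $A_jX(y)$ choices, with $A_j=d^{R-j+1}$.
\end{itemize}
In both cases the points $y_1,\dots,y_m$ of the blocks are at least $1$ apart. Let $c_1=2d/(d-1)$ and $\beta_i=c_1^{-1}\sum_hd^{-|i-y_h|}$. Then $\beta_i\le1$ and $\sum_i\beta_i\le m$. Using $X\le(c_1/t)e^{tX/c_1}$, $Z_\ell^2\le ce^{tZ_\ell}$, independence and Jensen's inequality,
\[
\E\Big[Z_\ell^2\prod_{h=1}^mX(y_h)\Big]\le c^{m+1}\,\E\exp\Big(tZ_\ell+t\sum_i\beta_iZ_i\Big)\le c^{m+1}\big(\E e^{2tZ}\big)^{(m+1)/2}.
\]
Summing over $m$ and the block lengths, the terms with $\ell>R$ contribute at most
\[
e^{cR}\sum_{m\ge1}\frac1{m!}\Big(c\sum_jA_j(dz)^j\Big)^m\le e^{c(R+\Lambda(z))}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:sweep}}

The theorem is the first assertion of the following lemma.

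\begin{lemma}\label{lem:transfer}
The following hold uniformly in $\eps$.
\begin{enumerate}
\item If $R\le(1-\eta)\Rg$, then $Q_{n,R}$ and $Q_n(\cA_R^{\rm sw})$ both equal $\acc(\cC_{\rm sw})+o(1)$.
\item If $R\le(1-\eta)\log_d\log n$, then $Q_n(\cA_R)=\acc(\cC_{\rm st})+o(1)$.
\item If $L\le D$, then $Q_n(\cA_L^{\rm off})=\acc(T_{\le L})+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z=1+1/R$ we have $\Lambda_{\rm sw}(z)\le cd^{2R}$ and $\Lambda_{\rm st}(z)\le cRd^R$. By Lemma \ref{lem:count}, $\cC$ reaches depth $D$ with probability at most $\exp(-D/(2R)+cR+c\Lambda(z))$. This is $o(1)$ in the stated ranges. Work on the event that $\cC$ has depth less than $D$ and the coupling of Lemma \ref{lem:couple} succeeds at a vertex $v$. Since $2R\le D$, the arrival balls that meet the $D$-ball of $v$ are the same in the graph and in the tree.

Rule \eqref{eq:bp} is Bayes' rule on a tree. By induction on the refreshes, $m_{u\to u'}$ is the posterior of $\tau(u)$ given the side information at the vertices whose path to $u'$ through $u$ has been transmitted so far. No path of length $D$ to $v$ is transmitted, so unrolling the updates from $v$ never leaves the $D$-ball. The output at $v$ is therefore the Bayes estimate from $\ttau(\cC)$. Likewise, offline BP returns the Bayes estimate from $\ttau(T_{\le L})$.

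Next, $\cV_v^n\subseteq\cC_{\rm sw}$. A vertex $x\ne v$ belongs to $\cV_v^n$ exactly when there is a chronological sequence of arrival balls, each meeting the next, of which the first contains $x$ and the last contains $v$. Consider such a sequence in the tree. For an edge on the path from $x$ to $v$, take the first ball of the sequence that meets the side of $v$. That ball also meets the side of $x$, so it contains the edge, and \sweep refreshes the edge in both directions. These refreshes occur in path order, so $x\in\cC_{\rm sw}$. For a sequence in the graph, apply this backwards from the last ball. Each ball meets $\cC_{\rm sw}$, hence is a ball of the tree, and hence is contained in $\cC_{\rm sw}$.

Finally, fix one of the algorithms in the lemma and a permutation $\pi$. Outside an event of probability $o(1)$ that does not depend on the algorithm, its output at a uniform vertex is a function of the coupled tree. Let $p_\pi$ be the probability that this function equals $\pi(\tau(o))$. The two-vertex coupling shows that $n^{-1}\sum_v\ind\{\cA(v)=\pi(\tau(v))\}$ has mean $p_\pi+o(1)$ and variance $o(1)$. Thus $Q_n(\cA)=\max_\pi p_\pi+o(1)$. Each $p_\pi$ is at most the relevant Bayes accuracy, and the BP algorithms attain it with $\pi$ the identity.
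\end{proof}

\subsection{Proof of part (a) of Theorems \ref{thm:main}, \ref{thm:noside} and \ref{thm:stream}}

The set $\cC_{\rm sw}$ can be too large for \eqref{eq:crude} to give the right threshold. We must use the decay of the signal with distance.

\begin{lemma}\label{lem:info}
There is a constant $c$ such that, with $K=\exp(cR\kappa^R)$, the condition $4K^2\eps\le1$ implies $\acc(\cC_{\rm sw})\le1/k+\sqrt{2K\eps}$.
\end{lemma}
\begin{proof}
All sets refer to \sweep. Let $\cC_t^+$ be the part of $\cC^+$ of depth less than $t$. An edge of $T_y$ whose endpoints are both at distance at least $R$ from $y$ can be refreshed only by arrivals in $T_y$. Consequently, for $y\ne o$,
\begin{equation}\label{eq:nest}
\cC_t^+\cap T_y\subseteq\cC_{t-1}^+(T_y),
\end{equation}
where the right side is computed in $T_y$ alone.

Given $(T,U)$, let $\chi_x$ be the $\chi$-information about $\tau(x)$ in $\ttau(\cC_t^+\cap T_x)$. Let $\chi_y^+$ be that about $\tau(y)$ in $\ttau(\cC_{t-1}^+(T_y))$. Put $s_t=\E\chi_o$, so that $s_0=0$. Crossing an edge multiplies $\chi$ by exactly $\lambda^2$, and a vertex's own side information has $\chi\le k\eps$. Lemma \ref{lem:chi} gives
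\[
\chi_x\le k\eps+\lambda^2\sum_w\chi_w+cE_x,\qquad E_x=\eps\sum_w\chi_w+\sum_{w\ne w'}\chi_w\chi_{w'},
\]
where $w,w'$ range over the children of $x$. Since $\chi_x=0$ outside $\cC_t^+$, iteration yields
\begin{equation}\label{eq:unroll}
\chi_o\le\sum_{x\in\cC^+}\lambda^{2|x|}(k\eps+cE_x).
\end{equation}

Let $\cF_g$ be generated by the shape of $T_{\le g+R+1}$ and the times on $T_{\le g+R}$. For $|x|=g$, both $N_x$ and the event $\{x\in\cC^+\}$ are $\cF_g$-measurable. Let $w$ be a child of $x$. Subadditivity and data processing for $I$, together with $I\le\chi\le kI$ and \eqref{eq:nest}, give
\[
\chi_w\le k^2\eps\,|T_w\cap T_{\le g+R}|+k\sum_{y\in T_w,\ |y|=g+R+1}\chi_y^+.
\]
Given $\cF_g$, the variables $\chi_y^+$ are independent with mean $s_{t-1}$. Distinct children $w$ involve disjoint sets of $y$. Hence $\E[E_x\mid\cF_g]\le cN_x^2(\eps+s_{t-1})^2$.

Insert this in \eqref{eq:unroll} and apply Lemma \ref{lem:count} with $z=\lambda^2$. Since $\Lambda_{\rm sw}(\lambda^2)\le2R\kappa^R$, we obtain
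\[
s_t\le K(\eps+s_{t-1}^2).
\]
If $4K^2\eps\le1$, induction gives $s_t\le2K\eps$ for all $t$. The set $\cC^+$ is almost surely finite, so the claim follows from Lemma \ref{lem:chi} as $t\to\infty$.
\end{proof}

Theorem \ref{thm:noside}(a) follows from Lemma \ref{lem:transfer}, because $\acc(\cC_{\rm sw})=1/k$ when $\eps=0$. If $\eps>0$ and $R\le(1-\eta)\Rs$, then $R\kappa^R=o(\log(1/\eps))$ and so $K=\eps^{-o(1)}$. Lemmas \ref{lem:transfer} and \ref{lem:info} then give Theorem \ref{thm:main}(a). In Theorem \ref{thm:stream}(a), Lemma \ref{lem:count} gives $\eps\,\E|\cC_{\rm st}|\le\eps\exp(cRd^R)\to0$, and we conclude by \eqref{eq:crude} and Lemma \ref{lem:transfer}. \qed

\section{Analysis of streaming belief propagation with side information}

\subsection{Proof of Theorem \ref{thm:stream}(b)}

By Lemma \ref{lem:transfer}, it suffices to prove the first assertion below. The second is needed for Theorem \ref{thm:main}.

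\begin{lemma}\label{lem:achieve}
Let $\mu>1$ and $0<\eps\to0$. If $R\ge(1+\eta)\log_d\log(1/\eps)$, then $\liminf\acc(\cC_{\rm st})\ge q^-$. If $R\ge(1+\eta)\Rs$, then $\liminf\acc(\cC_{\rm sw})\ge q^-$.
\end{lemma}
\begin{proof}
Since $\cC_{\rm st}\subseteq\cC_{\rm sw}$, the second assertion needs a separate proof only when $\kappa=\mu^2$.

Fix $\theta<1$ close to $1$, with $\theta\mu>1$, and put $\delta=1-\theta$. Call a vertex \emph{early} if its time is at most $\theta$. The \emph{early tree} of $v$ consists of $v$ and the descendants reached from $v$ through early vertices only. It has Poisson$(\theta d)$ offspring. A \emph{ring} at $y$ is the arrival of a child of $y$ after time $\theta$. Given the early tree, the rings at its vertices are independent Poisson processes of rate $d$ on $(\theta,1]$.

In each case we construct a set $S$ on a level $\ell\to\infty$ of the early tree of $o$, independent of $U_o$, with two properties:
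\begin{enumerate}
\item[(i)] if $o$ is early, all paths from $S$ to $o$ are transmitted by time $\theta+\delta/2$;
\item[(ii)] $\acc(S)\ge1/k+\omega$ for all large $n$, where $\omega>0$ is a constant.
\end{enumerate}

\emph{Short steps, for \stream.} Let $r=R-2$ and $\ell=\lfloor\delta(\theta d)^r/4\rfloor$. For $\theta$ close to $1$ we have $\ell/\log(1/\eps)\to\infty$. Consider a path $o=u_0,\dots,u_\ell$ in the early tree. Let $\Delta_i$ be level $r$ of the early tree of $u_i$. If $o$ is early, a ring in $\Delta_i$ refreshes $u_i\to u_{i-1}$. Put $u_\ell$ in $S$ if there are rings in $\Delta_\ell,\dots,\Delta_1$, in this order, before time $\theta+\delta/2$. Then (i) holds.

Apply the many-to-one formula to the early tree, with a spine of length $\ell+r$. Under the spine law each $|\Delta_i|$ has the size-biased distribution, so $\E[1/|\Delta_i|]\le(\theta d)^{-r}$. Extend the ring processes beyond time $1$, and wait for the required rings one after another. The expected total wait is $\sum_i\E[1/(d|\Delta_i|)]\le\delta/4$. By Markov's inequality, $u_\ell\in S$ with probability at least $1/2$. Under the original law this says
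\[
\E\sum_{x\in S}Y_x\ge\tfrac12(\theta d)^\ell,
\]
where $Y_x$ is the size of level $r$ of the early tree of $x$, divided by $(\theta d)^r$. We have $\E Y_x^2\le\theta d/(\theta d-1)$, so Cauchy--Schwarz gives $\E|S|\ge c(\theta d)^\ell$. Now (ii) follows from Lemma \ref{lem:census}, since $w_g=(\theta\mu)^g$ and $\eps^2w_\ell\to\infty$.

\emph{Long steps, for \sweep with $\kappa=\mu^2$.} Let $r=R-1$, $m=\lfloor(\theta\mu)^{2r(1-2\gamma)}\rfloor$ and $\ell=2rm$. For $\theta$ close to $1$ and small $\gamma>0$ we have $m/\log(1/\eps)\to\infty$. In $(\theta,\theta+\delta/2)$ choose disjoint intervals $I_m,\dots,I_1$, in chronological order, with $|I_1|=\delta/4$ and $|I_j|=\delta/(4m)$ for $j\ge2$. For each $j$, delete from the early tree every vertex on level $(2j-1)r$ that has no ring in $I_j$, together with its descendants. Let $T'$ be the result and $S$ its level $\ell$.

A ring on level $(2j-1)r$ of a path refreshes the whole segment from level $2jr$ to level $2(j-1)r$. So (i) holds. The tree $T'$ is a Poisson branching process, thinned at the chosen levels with probabilities $p_j=1-e^{-d|I_j|}$. Here $p_1$ is a constant, and $p_j\ge c/m\ge(\theta\mu)^{-2r(1-\gamma)}$ for $j\ge2$ and large $n$. At most $g/(2r)$ of the levels $3r,5r,\dots$ are at most $g$. Therefore
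\[
w_g\ge p_1(\theta\mu)^g(\theta\mu)^{-(1-\gamma)g}=p_1(\theta\mu)^{\gamma g}.
\]
Thus $\sum_g1/w_g$ is bounded and $\eps^2w_\ell\to\infty$. Lemma \ref{lem:census} gives (ii).

\emph{The top of the tree.} Fix $h$. For $|v|=h$, let $S_v$ be the set just constructed in $T_v$ if $v$ is early, and the empty set otherwise. Lemma \ref{lem:boost} gives $\acc(\bigcup_vS_v)\ge q_h(\theta\omega)$.

We claim that $\bigcup_vS_v\subseteq\cC$ with probability tending to one. Let $t_0<1$ be the maximum of $\theta+\delta/2$ and the times in $T_{\le h}$, and let $v$ be an early vertex on level $h$. If the early tree of $v$ is finite, then $S_v$ is empty for large $n$. If it is infinite, then almost surely one of its vertices rings after $t_0$. As $R\to\infty$, the outward pass of this arrival eventually refreshes the whole path from $v$ to $o$. By (i), it follows that $S_v\subseteq\cC$. Level $h$ is finite, so the claim holds. Hence $\liminf\acc(\cC)\ge q_h(\theta\omega)$ for every $h$, which proves the lemma.
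\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}

By passing to subsequences, we may assume that one of the following cases holds.

Suppose $\eps$ tends to a positive limit. By \eqref{eq:ball} and Lemma \ref{lem:transfer}, $Q_n(\cA_R)\ge\acc(T_{\le h})-o(1)$ for every fixed $h$. This bound and the one in Lemma \ref{lem:upper} are continuous in $\eps$. By (F1), their difference vanishes as $h\to\infty$. So $Q_n^*-Q_n(\cA_R)\to0$.

Suppose $\eps\to0$ and $\mu\le1$. Then both accuracies tend to $1/2$, by Lemma \ref{lem:upper} and (F3).

Suppose $\eps\to0$, $\mu>1$ and $\log(1/\eps)\le d^{(1-\eta/2)R}$. Then Theorem \ref{thm:stream}(b), Lemma \ref{lem:upper} and (F1) give $Q_n^*-Q_n(\cA_R)\to0$.

Finally, suppose $\log(1/\eps)>d^{(1-\eta/2)R}$. Then $\eps\,\E|T_{\le L}|\le c\eps d^L\to0$. By \eqref{eq:crude} and Lemma \ref{lem:transfer}, $Q_n(\cA_L^{\rm off})\to1/2$, while $Q_n(\cA_R)\ge1/2$ always.

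For the last assertion take $\log(1/\eps)=d^{(1+\eta/2)R}$. Theorem \ref{thm:stream}(a) gives $Q_n(\cA_R)\to1/2$. On the other hand, $L=o(\log n)$ and $\eps^2\mu^{L-h}\to\infty$ for each fixed $h$. Apply Lemma \ref{lem:census} to all of level $L-h$, and then Lemmas \ref{lem:boost} and \ref{lem:transfer}. This gives $\liminf Q_n(\cA_L^{\rm off})\ge q^-=q^+$. Lemma \ref{lem:upper} gives the matching upper bound. \qed

\section{Analysis of local streaming algorithms without side information}

Let $Q_n^*(\theta,\zeta)$ be the optimal accuracy on $G(\theta n)$ when the labels of the first $\zeta n$ vertices, the \emph{seeds}, are revealed.

\begin{lemma}\label{lem:global}
Let $R\ge(1+\eta)\Rg$. For every $\theta<1$ close enough to $1$ and every $\gamma>0$, there is $\zeta\in(0,\theta)$ such that an $R$-local streaming algorithm, using no seeds and no side information, has accuracy at least
\[
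\frac1k+\theta\Big(Q_n^*(\theta,\zeta)-\frac1k\Big)-3\gamma-o(1).
\]
\end{lemma}

In the algorithm, one vertex gathers most of the giant component and lists candidate labelings. It selects one using held-out vertices, and then broadcasts it.

We may assume $R=\lceil(1+\eta)\Rg\rceil$, and we put $r=R-1$. For $\theta$ close to $1$ there is $\beta\in(1,\theta d)$ with $\beta^{2r}/\log n\to\infty$. Let $G_0=G(\theta n)$, with vertex set $V_0$. Split the remaining vertices into three consecutive blocks $H,J_1,J_2$ of equal size. By \cite{BJR07}, the largest component $\Gamma$ of $G_0$ has $\rho\theta n+o_P(n)$ vertices, where $\rho>0$ is the survival probability of a Poisson$(\theta d)$ tree, and all other components have size $o_P(n)$.

\subsection{Spreading information}

In this appendix, a \emph{ring} at $y\in V_0$ is the arrival of a vertex of $J_1\cup J_2$ whose only neighbor in $V_0$ is $y$. Its arrival ball contains the $r$-ball of $y$ in $G_0$.

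Let $m=\lceil\frac23\log_2n\rceil$. Cut each block $J\in\{J_1,J_2\}$ into $2m$ consecutive slots. The first and last have size $|J|/4$, and the others have size at least $|J|/(4m)$.

For the analysis we select rings that do not depend on the labels. Given $G_0$ and $\tau(V_0)$, the vertices of $J$ attach to $V_0$ independently, and each rings any given $y$ with probability at least $c/n$. Thin these events so that the probability is exactly $c/n$. In a slot of size $N$, keep only the first Poisson$(N/2)$ arrivals; this number exceeds $N$ with probability at most $e^{-cN}$. We obtain indicators of \emph{marked rings}, one for each vertex and slot, that are mutually independent and independent of $(G_0,\tau(V_0))$. Their probability is at least $c$ in the two end slots and at least $c/\log n$ in the others. With probability $1-o(1)$, every marked ring is a ring.

A \emph{chain} in $J$ from $u$ to $v$ is a sequence $y_1,\dots,y_{2m}$ such that $y_j$ has a marked ring in slot $j$, consecutive terms are within distance $2r$ in $G_0$, $y_1$ is within distance $r$ of $u$, and $y_{2m}$ is within distance $r$ of $v$. If the $r$-ball of each ringing vertex pools its data, a chain carries the data of $u$ to $v$.

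\begin{lemma}\label{lem:gossip}
For vertices $u,v\in V_0$ with given distinct ranks, the probability that both lie in $\Gamma$ and there is no chain in $J$ from $u$ to $v$ is $o(1)$.
\end{lemma}
\begin{proof}
Condition on labels of $V_0$ with community sizes $\theta n/k+o(n)$, and fix a large integer $M$. A supercritical branching process either dies out or tends to infinity. So there is a constant $h$ for which the following holds outside an event of probability $1/M+o(1)$. If $u,v\in\Gamma$, their $h$-balls are disjoint, have at most $\log n$ vertices, and each have at least $M$ vertices at distance exactly $h$. Reveal the pairs with an endpoint at distance less than $h$ from $u$ or $v$, and declare both balls \emph{used}.

To \emph{expand} a set $F$ of used vertices, reveal its edges to unused vertices, select $\lceil\beta|F|\rceil$ of the neighbors found, and declare them used. No vertex will be expanded twice, and at most $n^{3/4}$ vertices will be used. The number of neighbors found is then a sum of independent indicators with mean $(\theta d+o(1))|F|$. So an expansion fails with probability at most $e^{-c|F|}$.

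Start from $M$ vertices at distance $h$ from $u$, and expand $r-h$ times. The size of the resulting set tends to infinity. With high probability it contains a set $F_1$ of $M$ vertices with a marked ring in slot $1$. Given $F_j$, expand $2r$ times. Among the vertices selected last, the expected number with a marked ring in slot $j+1$ is at least $c\beta^{2r}|F_j|/\log n\ge4|F_j|$. Except with probability $e^{-c|F_j|}$, we can choose $2|F_j|$ of them as $F_{j+1}$. Continue up to $F_m$.

Do the same from $v$, using the slots $2m,\dots,m+1$, to obtain $F_m'$. The number of used vertices is $n^{2/3}(\log n)^{O(1)}$, as required. The total probability of failure is at most
\[
o(1)+4\sum_{i,j\ge0}\exp(-c\beta^i2^jM).
\]
The sets $F_m,F_m'$ each have at least $n^{2/3}/2$ vertices, and no pair between them has been revealed. They are therefore joined by an edge with probability $1-o(1)$. Tracing back from its endpoints gives a chain. Let $n\to\infty$ and then $M\to\infty$.
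\end{proof}

\subsection{Proof of Lemma \ref{lem:global}}

\emph{The protocol.} Each vertex of $V_0$ keeps a record of its neighbors in $V_0\cup H$. During $J_1$, each ring at $y$ pools the records held in the $r$-ball of $y$ in $G_0$. Every vertex that ends $J_1$ with at least $\rho\theta n/2$ records computes a labeling of their owners, as described below. During $J_2$, the rings pool these labelings in the same way. Each vertex takes its label from the labeling with the earliest author among those it has received. If this gives it no label, it guesses uniformly.

Let $u_*$ be the earliest vertex of $\Gamma$. Let $K'\subseteq\Gamma$ be the set whose records it gathers, and let $\sigma$ be the labeling it computes. Let $K$ be the set of vertices with a chain to $u_*$ in $J_1$. The rank of $u_*$ is bounded in probability. Lemma \ref{lem:gossip}, exchangeability and Markov's inequality show that $|\Gamma\setminus K|=o_P(n)$. With high probability $K\subseteq K'$, and $u_*$ is the earliest author. In the same way, all but $o_P(n)$ vertices of $\Gamma$ receive $\sigma$.

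For a labeling $\sigma'$ of $K'$, define
\[
F_{\sigma'}(s,j)=\frac1n\big|\{v\in K':\tau(v)=s,\ \sigma'(v)=j\}\big|,\qquad \score(F)=\max_\pi\sum_sF(s,\pi(s)).
\]
The accuracy of the protocol is then at least
\begin{equation}\label{eq:protocol}
\E\score(F_\sigma)+(1-\rho\theta)/k-o(1).
\end{equation}

\emph{The candidates.} A \emph{guess} consists of sets $S\subseteq A\subseteq K'$ with $|K'\setminus A|\le\zeta n$ and $|S|\le2\zeta n$, labels for $S$, and a vector of label counts for $A$. For small $\zeta$ and large $n$, there are at most $\exp(c\zeta\log(1/\zeta)n)$ guesses. A consistent guess defines a law on the labelings $x$ of $A$ that have the guessed values and counts, with weights $\prod_{\{u,v\}\in E(G_0[A])}\psi(x(u),x(v))$. Its \emph{candidate} is the labeling $\sigma'$ of $A$ that maximizes the expectation of $\max_\pi|\{v\in A:\sigma'(v)=\pi(x(v))\}|$ under this law. Extend it arbitrarily to $K'$.

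\emph{Some candidate is good.} Let $\htau$ be an estimator attaining $Q_n^*(\theta,\zeta)$. Take $A=K$, and let $S$ consist of the seeds in $K$ and the vertices of $K$ with a neighbor in $\Gamma\setminus K$. The squared degrees in $G_0$ sum to $O_P(n)$. By Cauchy--Schwarz, only $o_P(n)$ edges meet $\Gamma\setminus K$. So with high probability these sets, with the true labels and counts, form a guess.

The sets $K$ and $S$ are determined by $G_0$ and the marked rings. Condition on $G_0$, the marked rings, the labels on $S\cup(V_0\setminus K)$ and the label counts on $K$. This determines $\htau$. By \eqref{eq:post} for $G_0$, the conditional law of $\tau(K)$ is exactly the law defined by the guess. Its candidate is therefore at least as accurate on $K$ as $\htau$, in expectation.

Outside $\Gamma$, the estimator $\htau$ gains almost nothing over guessing. Take independent uniform $u,v\in V_0$. Outside an event of probability $o_\zeta(1)+o(1)$, if $v\notin\Gamma$ then its component has at most $\zeta^{-1/2}$ vertices and contains neither $u$ nor a seed. Here $o_\zeta(1)\to0$ as $\zeta\to0$. Permuting the label names within that component preserves the edge factors in \eqref{eq:post} and multiplies $\Phi$ by $1+o(1)$. Hence $\tau(v)$ is asymptotically uniform given $G_0$ and the labels outside the component. It follows that, for each $\pi$,
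\[
\E\Big(\frac1n\sum_{v\in V_0\setminus\Gamma}\big(\ind\{\htau(v)=\pi(\tau(v))\}-1/k\big)\Big)^2\le o_\zeta(1)+o(1).
\]
For small $\zeta$ we conclude that
\begin{equation}\label{eq:list}
\theta Q_n^*(\theta,\zeta)\le\E\max_{\sigma'}\score(F_{\sigma'})+\theta(1-\rho)/k+\gamma+o(1),
\end{equation}
where the maximum is over the candidates.

\emph{Selecting a candidate.} Condition on $G_0$, $\tau(V_0)$ and the edges between $V_0$ and $J_1$. This fixes the candidates. For a candidate $\sigma'$ and $w\in H$, let $N_w\in\mathbb N^k$ count the neighbors of $w$ in each class of $\sigma'$. These vectors are independent over $w$. Their common law is within $O(1/n)$ in total variation of $\Psi(F_{\sigma'})$, where
\[
\Psi(F)=\frac1k\sum_{s=1}^k\ \bigotimes_{j=1}^k\mathrm{Poisson}\big((W_0F)(s,j)\big).
\]
The vertex $u_*$ knows their empirical law $\hat\Psi_{\sigma'}$, because its records show every nonzero $N_w$ and it knows $|H|$.

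Distinct exponential functions are linearly independent, so the generating function of $\Psi(F)$ determines the multiset of rows of $W_0F$. The matrix $W_0$ is invertible and commutes with permutation matrices. Thus $\Psi(F)$ determines $F$ up to a permutation of its rows, and hence determines $\score(F)$. The nonnegative $k\times k$ matrices with total sum at most $1$ form a compact set, on which $\Psi$ is continuous. So there is $\gamma'>0$, independent of $\zeta$, such that on this set
\[
\|\Psi(F)-\Psi(F')\|_\infty\le2\gamma'\quad\Longrightarrow\quad|\score(F)-\score(F')|\le\gamma.
\]
By Hoeffding's inequality, $\|\hat\Psi_{\sigma'}-\Psi(F_{\sigma'})\|_\infty>\gamma'$ has probability at most $2(n+1)^k\exp(-\gamma'^2|H|/2)$ for large $n$. Choose $\zeta$ so small that the union bound over all guesses tends to zero.

For each candidate, $u_*$ finds $\hat F$ minimizing $\|\Psi(\hat F)-\hat\Psi_{\sigma'}\|_\infty$. It takes as $\sigma$ the candidate with the largest $\score(\hat F)$. With high probability, $\score(F_\sigma)\ge\max_{\sigma'}\score(F_{\sigma'})-2\gamma$. Together with \eqref{eq:protocol} and \eqref{eq:list}, this proves the lemma. \qed

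\subsection{Proof of Theorem \ref{thm:noside}(b)}

Apply Lemma \ref{lem:global} with some $\theta'\in(\theta,1)$ close to $1$. One estimator on $G(\theta'n)$ ignores the seeds, labels $G(\theta n)$ optimally and guesses elsewhere. Hence
\[
\theta'\big(Q_n^*(\theta',\zeta)-1/k\big)\ge\theta\big(Q_n^*(\theta)-1/k\big)-o(1).
\]
Since $\gamma$ is arbitrary, the first assertion follows.

Now let $\mu>1$. Locally, $G(\theta n)$ converges to the Poisson$(\theta d)$ tree, and the seeds provide side information of strength $\zeta/\theta$. Apply Lemma \ref{lem:census} to a whole level $\ell$ of this tree, with $\ell$ large in terms of $\zeta$. The accuracy is at least $1/k+\omega$, where $\omega>0$ is the same for all $\zeta$ and all $\theta$ near $1$. Lemma \ref{lem:boost} gives an estimator of bounded radius $h+\ell$ with accuracy at least $q_h^\theta(\omega)$, the analogue of $q_h(\omega)$ for offspring mean $\theta d$. So $\liminf_nQ_n^*(\theta,\zeta)\ge q_h^\theta(\omega)$ for every $\zeta$. For fixed $h$, $q_h^\theta(\omega)\to q_h(\omega)$ as $\theta\to1$. Lemma \ref{lem:global} now yields $\liminf_nQ_{n,R}\ge q_h(\omega)$ for every $h$, and the second assertion follows. \qed

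\subsection{Proof of Theorem \ref{thm:main}(b)}

Lemmas \ref{lem:census} and \ref{lem:upper} give $q^->1/k$ and $\limsup Q_n^*\le q^+$. For the remaining inequality, split the values of $n$ into two subsequences.

Where $(1+\eta)R_*\ge(1+\eta/3)\Rg$, ignore the side information and apply Theorem \ref{thm:noside}(b).

Elsewhere $R_*=\Rs$, and we use the radius $R'=\lceil(1+\eta/3)\Rs\rceil\le R$. Since $(1+\eta/3)^2<1+\eta$, we have $R'\le(1-\eta')\Rg$ for some constant $\eta'>0$ and all large $n$. Lemmas \ref{lem:transfer} and \ref{lem:achieve} show that $\liminf Q_n(\cA_{R'}^{\rm sw})\ge q^-$.

The last statement of the theorem follows from (F1) and (F2). \qed

\end{appendices}
\end{document}
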